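# Approaching a Target Monotonically from Outside a Field of Unknown, Separated Convex Obstacles: Three Dimensions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a robot with a finite-range sensor can reach a known target among unknown convex obstacles without ever increasing its distance to the target. The workspace is $\mathbb R^n$, and the obstacles are separated from each other and from the target by a known margin. Suppose the robot starts outside the obstacle field, at distance $L$. In the plane, every deterministic strategy that reaches the target can be forced to retreat by $L-O(1)$, although a path without retreat exists. For $n\ge3$, we construct a strategy that never retreats and stays in any prescribed three-dimensional subspace containing the start and the target. This guarantee has a price even when no obstacle is present: the least possible travel in the empty workspace is $(\pi/2+o(1))L^2/\mu$, where $\mu$ is the sensing range beyond the safety radius. From an arbitrary safe start in dimension $n\ge3$, a strategy using all $n$ dimensions matches the least retreat achievable with a map, up to any prescribed positive error.

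## I. Introduction

A navigation law must bring a robot to its target without collisions. A further desirable property is *monotonicity*: the distance to the target never increases. It gives a measure of progress that does not depend on the environment.

In [1], Sawant, Polushin and Tayebi designed a hybrid feedback for unknown, separated convex obstacles in $\mathbb R^n$. The robot heads straight for the target and passes each obstacle within a two-dimensional plane. A modified law is monotone in sphere worlds [1, Theorem 2], and the authors note that their general law does not guarantee this. In [2], Arslan and Koditschek obtained monotone convergence from almost every start, but only under a curvature condition on the obstacles. Similar conditions appear in [3] and [4]. The planar hybrid controller of [5] handles arbitrary convex shapes, and so must allow the robot to move away from the target.

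In [6], Arkin, Connelly and Mitchell studied paths that are monotone in a fixed direction among known planar obstacles. Work on unknown environments has mainly concerned path length [7], [8], [9]. Its lower bounds use environments built to delay the robot.

Some retreat is unavoidable if the robot starts just behind a large plate. This paper asks whether the robot can avoid every retreat that a map would let it avoid. The contributions are the following.

1. *Impossibility in the plane:* Five obstacles force any successful deterministic strategy, started outside the field at distance $L$, to come within $O(1)$ of the target and then return to distance $L-O(1)$. Randomized strategies can be forced to retreat by $\Omega(L)$ with any fixed probability below one (Theorem 1).

2. *Monotonicity without a curvature condition:* For $n\ge3$ and starts outside the field, monotonicity is achievable among separated compact convex obstacles of any shape. The travel is polynomial in $L$, with a bound independent of $n$. From arbitrary safe starts, the retreat can be made arbitrarily close to the map-based optimum (Theorem 2).

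3. *The exact price:* For $n\ge3$, guaranteeing retreat at most $\beta$ from outside the field costs $(\pi/2+o(1))L^2/(\mu+\beta)$ travel in the *empty* workspace (Theorem 3). No controller that heads straight for the target while it senses nothing can give this guarantee.

4. *Starts inside the field:* Here a single obstacle can force a deterministic strategy with bounded retreat to travel $(cL)^{(n-1)/2}$, although a monotone path of length $O(L)$ exists (Theorem 4).

Grid exploration by depth-first search, and the adversary that opens only the last passage inspected, are standard devices; see [9]. Lemma 3 is a variant of the spherical Crofton formula, and related cap estimates are used for hyperplane search in [10]. To our knowledge, the certificate for safe descent in Section V and the four theorems are new.

Sections II and III give the notation and the problem. Section IV treats the plane. Sections V and VI present and analyze the strategy. Section VII gives the lower bounds on travel, and Section VIII concludes. Proofs are in the Appendix.

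## II. Notations and Preliminaries

### A. Notations

The closed ball and the sphere of radius $\rho$ about the origin are $B_\rho$ and $S_\rho$. The closed ball about $x$ is $B_\rho(x)$. The dilation of a set $A$ is $D_c(A)=A+B_c$, and $\Pi(x,A)$ is the point of $A$ nearest to $x$, when it is unique. For a unit vector $u$ and $0<d<R$, define the *plate*
$$T(u,d,R)=\{y:\ u\cdot y=d,\ |y|\le R\}.$$

### B. Balanced sets

A set $X$ is *balanced* if, for every vector $u$, some $y\in X$ satisfies $u\cdot y\le0$. Closed hemispheres and closed great semicircles are balanced. A finite set is balanced exactly when its convex hull contains $0$.

### C. A property of spheres

**Fact 1.** Let $A,A'$ be open sets covering a sphere $S$ of dimension at least two. If two points are joined by a path in $A$ and by a path in $A'$, then they are joined by a path in $A\cap A'$.

Indeed, $H_1(S)=0$, so the Mayer–Vietoris map $H_0(A\cap A')\to H_0(A)\oplus H_0(A')$ is injective [11, Section 2.2]. Fact 1 fails for a circle.

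## III. Problem Formulation

We use the model of [1] with workspace $\mathbb R^n$. The robot is a single integrator with position $x$, and the target is $0$. An *environment* is a finite family of compact convex obstacles $O_1,\dots,O_b$, $b\ge0$, with union $O$. Flat obstacles are allowed.

A point is *safe* if $d(x,O)\ge r_a$, where $r_a>0$ is the robot radius plus a safety distance. Put $K_i=D_{r_a}(O_i)$ and $K=\bigcup_iK_i$. The *clearance* of $x$ is $\varphi(x)=d(x,K)$. All environments satisfy the following.

**Assumption 1.** For a known $\sigma>0$, one has $d(K_i,K_j)\ge2\sigma$ for $i\ne j$, and $d(0,K)\ge\sigma$.

This is the separation assumption of [1], together with a known clearance at the target. The sensing range is $R_s>r_a$. Throughout, $x_0$ is the start and
$$L=|x_0|,\qquad \mu=R_s-r_a,\qquad a=r_a+\sigma .$$
The start is *exterior* if $L\ge\sigma$ and $K\subset B_{L-\sigma}$.

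In the lower bounds, the reading at $x$ is the whole set $O\cap B_{R_s}(x)$. Our strategy needs only the line-of-sight part of this set, as in [1].

A *strategy* assigns to each start and environment a continuous, locally rectifiable trajectory, and it is causal. That is, if two environments give the same readings along the trajectory of the first during $[0,t]$, their trajectories agree on $[0,t]$. Memory is unrestricted, so this includes hybrid feedback with a fixed tie-breaking rule. A *randomized strategy* also depends measurably on a random seed that is independent of the environment.

A trajectory is *successful* if it is safe and converges to $0$. Its length is $\operatorname{len}(x)$, and its *retreat* is
$$\operatorname{ret}(x)=\sup_{s\le t}\big(|x(t)|-|x(s)|\big).$$
It is *monotone* if its retreat is zero. The map-based optimum $\operatorname{ret}^*(x_0)$ is the infimum of the retreat over safe paths from $x_0$ to $0$.

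## IV. Impossibility in the Plane

A planar robot traveling between two long walls cannot tell whether one of them continues past the target until it is nearly there.

**Theorem 1.** Let $n=2$.

i) Let $L>6a+R_s$. For every deterministic strategy there is an environment with five obstacles in which the trajectory, if successful, reaches distance $5a+R_s$ from the target and later exceeds distance $L-a$.

ii) For every $p<1$ there are $c_p,L_p>0$ such that the following holds for $L\ge L_p$. For every randomized strategy there is an environment in which, with probability at least $p$, the trajectory is unsuccessful or has retreat at least $c_pL$.

In both cases $x_0$ is exterior, and a safe monotone path from $x_0$ to $0$ exists.

*Proof.* See Appendix A.

The theorem also applies to a robot in $\mathbb R^n$ confined to a fixed plane through the target, since the obstacles can be placed in that plane.

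## V. Strategy Design for $n\ge3$

Fix a tolerated retreat $\beta\ge0$ and a step
$$0<h\le\min\{r_a,\mu,\sigma\}/10. \tag{1}$$
The robot moves in a linear subspace $E\ni x_0$, which is either $\mathbb R^n$ or three-dimensional. In the design and analysis of the strategy, balls, spheres and the sets $K_i$ are replaced by their intersections with $E$, and $\varphi$ is the distance to $K\cap E$. Assumption 1 still holds for these sections.

A *$c$-lifeline* at $x$ is a connected, balanced subset of $S_{|x|}$ that contains $x$ and on which $\varphi>c$. A convex obstacle can enclose only a part of the sphere lying in an open hemisphere, so a lifeline certifies that the robot is not enclosed. Since $\varphi$ is 1-Lipschitz, scaling a lifeline toward the origin gives the following rule.

**Descent rule.** If $x$ has a $c$-lifeline and $0\le s<\min\{c,|x|\}$, then moving radially inward by $s$ is safe, and the endpoint has a $(c-s)$-lifeline.

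The strategy combines four maneuvers.

### A. Sweep

The sweep keeps an *anchor*, initially $x_0$. While the anchor has norm greater than $\sigma+\mu+\beta$, the robot performs a round starting from it:

1. Except in the first round, move radially inward by $\beta$.
2. Traverse a great semicircle of the current sphere.
3. Move radially inward by $\mu-3h$, and make the endpoint the new anchor.

As soon as anything is sensed during steps 1–2, the robot retraces its path to the anchor and the sweep ends.

A completed semicircle is a $\mu$-lifeline, so every new anchor has a $3h$-lifeline. The sweep is safe. It is monotone except for the final retracing, which raises $|x|$ by at most $\beta$.

### B. Search

The search starts at a point $x$ with $\rho=|x|>\sigma$ and $\varphi(x)>3h$. It stays on $S_\rho$, whose geodesic distance is denoted by $d_S$.

Choose a great circle $\mathcal C$ through $x$, and place $\lceil2\pi\rho/h\rceil$ equally spaced points on it, including $x$. Extend them to a maximal set $V\subset S_\rho$ with mutual distances $d_S\ge h/2$. Every point of $S_\rho$ is then within $h$ of $V$. Join two vertices by their shortest arc if $d_S\le2h$.

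A vertex $z$ is *active* if
$$\varphi(z)>2h\quad\text{and}\quad\big(d_S(z,\mathcal C)\le2h\ \text{ or }\ \varphi(z)\le8h\big).$$
An active vertex is *clear* if $\varphi(z)>5h$.

The robot explores, depth first, the component $\Gamma$ of $x$ in the graph of active vertices. It tests each neighbor by visiting it and returning. This is safe because $\varphi>0$ on every edge leaving an active vertex.

The search *succeeds* if some connected subgraph of clear vertices of $\Gamma$ has a balanced vertex set. The robot then walks through $\Gamma$ to one of those vertices. Otherwise it ends at $x$.

### C. Push and climb

These two maneuvers will be needed only when $E=\mathbb R^n$. For a safe point $y$ with $\varphi(y)\le9h$, the nearest obstacle is unique. Let $\nu(y)$ be the unit vector along $y-\Pi(y,O)$. Define
$$q(y)=y+(4h-\varphi(y))\nu(y)\quad\text{if }\varphi(y)\le4h,\qquad q(y)=y\quad\text{otherwise}.$$
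A *push* moves straight from $x$ to $q(x)$.

A *climb* moves straight from $x$ to $x+hu$. Here $u$ is a unit vector with $u\cdot x\ge0$, chosen orthogonal to $\nu(x)$ if $\varphi(x)\le9h$.

**Algorithm 1.**

1. Sweep.
2. If $|x|>\sigma$ and $\varphi(x)\le3h$, push.
3. While $|x|>\sigma$, search. After a success, move radially inward by $h$. After a failure, climb.
4. Apply $\dot x=-x$.

Step 4 is safe by Assumption 1. Starts in $B_\sigma$ use only this step.

**Remark 1.** Line-of-sight sensing suffices. The nearest point of $O$ is visible whenever it is in range, which covers the sweep, the push and the climb.

For the search, suppose $\varphi(x)\le9h$. Let $y\in K_i$ be the nearest point of $K\cap E$, and let $p=\Pi(y,O_i)$. Then $|y-p|=r_a$ and $|x-p|\le R_s$. By (1), $(x-p)\cdot(y-p)>0$, so the segment $[x,p]$ meets $O_i$ only at $p$. This segment lies within $9h$ of $D_{r_a}(O_i)$, so it misses the other obstacles. Hence $p$ is visible.

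Thus dilating the visible points by $r_a$ and intersecting with $E$ gives the exact value of $\varphi(x)$ when it is at most $9h$, and a value above $9h$ otherwise.

## VI. Monotonicity Analysis

The first lemma describes how disjoint convex sets can divide a sphere centered at the target.

**Lemma 1.** Let $\dim E\ge3$ and $\rho>0$. Let $F$ be the union of finitely many disjoint compact convex sets $F_i\subset E\setminus\{0\}$. There is an open, connected, balanced set $U\subset S_\rho\setminus F$ such that:

i) every connected balanced subset of $S_\rho$ meets $U$, and lies in $U$ if it misses $F$;

ii) every point of $S_\rho$ joined to $0$ by a path in $B_\rho\setminus F$ belongs to $U$.

*Proof.* See Appendix B.

Each descent uses up $h$ of the lifeline's clearance. The next lemma shows that a search restores it without changing the distance to the target.

**Lemma 2.** A successful search ends at a point with a $4h$-lifeline. A search that starts at a point with a $3h$-lifeline succeeds.

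*Proof.* See Appendix C.

**Theorem 2.** Let $n\ge3$, let $\beta\ge0$, and let $h$ satisfy (1). In every environment, Algorithm 1 has the following properties.

i) If $E=\mathbb R^n$, the trajectory from every safe start is successful, and
$$\operatorname{ret}(x)\le\max\{\beta,\ \operatorname{ret}^*(x_0)+9h\}.$$

ii) If $E=\mathbb R^n$ and some path in $B_L$ with clearance greater than $3h$ joins $x_0$ to $0$, then $\operatorname{ret}(x)\le\beta$.

iii) If $x_0$ is exterior and $E$ is any three-dimensional subspace containing it, the trajectory is successful and $\operatorname{ret}(x)\le\beta$. For an absolute constant $C_0$,
$$\operatorname{len}(x)\le C_0\min\{b+1,\ L/h\}\,L^2/h .$$

iv) In case iii) with $b=0$,
$$\operatorname{len}(x)\le\frac{\pi L^2}{2(\mu+\beta-3h)}+O(L)\qquad(L\to\infty).$$

*Proof.* See Appendix D.

With $\beta=0$, parts ii) and iii) give exact monotonicity. Part ii) also has a purely geometric consequence for $n\ge3$: if a path of positive clearance reaches the target without exceeding its initial distance, then a safe monotone path exists.

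## VII. Lower Bounds on Travel

The sweep circles the target even when it senses nothing. This is necessary, because a robot that descends with too little angular motion can be enclosed by a plate it has not yet seen.

**Lemma 3.** Let $y$ be a curve of length $\theta$ on the unit sphere of $\mathbb R^n$, let $\alpha>0$, and let $u$ be a uniformly random unit vector. Then
$$\Pr\big(u\cdot y>\alpha\text{ along the whole curve}\big)\ge\frac12-\frac{\theta}{2\pi}-2n^{1/4}\alpha^{1/2}.$$

*Proof.* See Appendix E.

**Theorem 3.** Fix $n\ge3$, $\beta\ge0$ and $0\le p<1/2$.

i) Consider a randomized strategy started at $x_0$. Suppose that, in every environment with at most one obstacle for which $x_0$ is exterior, it is successful almost surely and has retreat at most $\beta$ with probability at least $1-p$. Then, in the empty environment,
$$\mathbb E\operatorname{len}(x)\ge(1-2p-o(1))\,\frac{\pi L^2}{2(\mu+\beta)}$$
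as $L\to\infty$, uniformly over strategies.

ii) Consider the deterministic strategies that are successful with retreat at most $\beta$ in every environment for which $x_0$ is exterior. Let $\Lambda(L)$ be the infimum of their travel in the empty environment. Then
$$\lim_{L\to\infty}\frac{\Lambda(L)}{L^2}=\frac{\pi}{2(R_s-r_a+\beta)} .$$

*Proof.* See Appendix F.

To leading order, one unit of tolerated retreat is therefore worth exactly one unit of sensing range.

The last theorem shows that, in high dimensions, the length bound of Theorem 2 iii) needs its restriction on the start.

**Theorem 4.** Let $n\ge3$ and $\beta\ge0$. There are $c,L_0>0$, depending only on $r_a,\mu,\sigma,\beta$, such that for $L\ge L_0$ and every deterministic strategy there is a one-obstacle environment in which:

i) a monotone path from $x_0$ to $0$ has clearance at least $\sigma$ and length $(\pi+1)L$;

ii) the trajectory is unsuccessful, has retreat greater than $\beta$, or has length at least $(cL)^{(n-1)/2}$.

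*Proof.* See Appendix G.

## VIII. Conclusion

For exterior starts in $\mathbb R^n$, $n\ge2$, the monotonicity obtained in [1] for spheres can be guaranteed among all separated compact convex obstacles exactly when $n\ge3$. It requires giving up both confinement to a fixed plane and straight motion through free space.

With the other parameters fixed, the optimal worst-case travel from exterior starts is $\Theta(L^2)$ for a bounded number of obstacles. For arbitrarily many obstacles, our bounds leave it between $\Omega(L^2)$ and $O(L^3)$. Algorithm 1 assumes exact measurements and stores a graph that grows with $L$. Bounded workspaces, and a realization with a fixed number of controller states, are not treated here.

## Appendix

### A. Proof of Theorem 1

Let $u_1,u_2,u_3$ be unit vectors at mutual angles of $120^\circ$. For $d\ge a$ and $R>5d$, the lines $\ell_k=\{u_k\cdot y=d\}$ bound an equilateral triangle with vertices $-2du_k$.

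Define a family $\mathcal G(d,R,j)$ of five segments. One is $T(u_j,d,R)$. The other four are what remains of $T(u_k,d,R)$, $k\ne j$, after the open disc of radius $5d$ is removed.

Every point of these four segments is at least $3d$ from each vertex. Hence segments on different lines are at least $3d\sin60^\circ>2d$ apart. Segments on the same line are $2\sqrt{24}\,d$ apart. All five lie in $\{d\le|y|\le R\}$, so Assumption 1 holds.

The ray $\{-tu_j:t\ge0\}$ is at distance at least $d$ from $\ell_j$. The other two lines cross it at $-2du_j$ at an angle of $30^\circ$, so the remaining segments are at least $3d/2$ from it. The ray is therefore safe.

We use two observations.

- The occupied set outside the open disc of radius $5d$ does not depend on $j$.
- Each $y$ with $|y|\ge5d$ satisfies $u_j\cdot y\ge|y|/2>d$ for some $j$. For that $j$, a successful trajectory passing through $y$ must later cross $\ell_j$, and it can do so only outside $B_R$.

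*Part i).* Take $d=a$ and $R=L-a$, so that $x_0$ is exterior. By the first observation, the three trajectories agree until they first reach radius $5a+R_s$. If they never do, they are unsuccessful. Otherwise choose $j$ by the second observation. A safe monotone path follows $S_L$ to $-Lu_j$ and then follows the ray.

*Part ii).* Choose $k\ge1$ with $(2/3)^k\le1-p$. Put
$$R_1=L-a,\qquad d_i=R_i/10,\qquad R_{i+1}=d_i/2 .$$
For large $L$, one has $d_k\ge\max\{4a,\ R_s,\ 20^{-k}L\}$. Take the union of the families $\mathcal G(d_i,R_i,j_i)$, $1\le i\le k$, with independent uniform indices $j_i$.

The families are at least $2a$ apart, and the circles of radii $3d_i/4$ are safe. Alternating between these circles and the rays gives a safe monotone path.

Let $t_i$ be the first time at radius $6d_i$. Given the seed and $j_1,\dots,j_{i-1}$, the trajectory up to $t_i$ does not depend on $j_i,\dots,j_k$. If $t_i<\infty$, then $u_{j_i}\cdot x(t_i)>d_i$ with conditional probability at least $1/3$. In that event, success forces a retreat of at least $R_i-6d_i=4d_i$.

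So the probability of success with retreat below $4d_k$ is at most $(2/3)^k$. By averaging, this bound holds for some fixed choice of the indices. Take $c_p=4\cdot20^{-k}$. ∎

### B. Proof of Lemma 1

Write $S=S_\rho$ and discard any empty $F_i$. If none remain, take $U=S$. We use the fact that an open half-space meets $S$ in a connected or empty set.

*One convex set.* Fix $i$. Each $y\in B_\rho\setminus F_i$ lies in an open half-space $H$ that misses $F_i$. The intersection of any two such half-spaces containing $y$ contains a line through $y$, since $\dim E\ge3$. That line meets $S$.

Hence the component of $S\setminus F_i$ containing $H\cap S$ depends only on $y$. Denote it by $U_i(y)$. Since $H$ is open, $U_i(y)$ is locally constant in $y$.

Put $U_i=U_i(0)$ and $G_i=S\setminus U_i$. The set $G_i$ is compact. It misses an open half-space containing $0$, so it is not balanced.

*Two convex sets.* We claim that $G_i$ and $G_j$ are disjoint or nested. Strict separation of $F_i$ and $F_j$ gives open half-spaces $H,H'$ with
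$$H\cup H'=E,\qquad H\cap F_j=\emptyset,\qquad H'\cap F_i=\emptyset .$$
By symmetry, assume $0\in H$. Then $H\cap S\subset U_j$, so $G_j\subset H'\cap S$. This last set is connected or empty and misses $F_i$. It therefore lies in $U_i$ or in $G_i$, which proves the claim.

*All the sets.* Let $U=\bigcap_iU_i$. Its complement in $S$ is the disjoint union of the distinct maximal sets $G_i$. Each of these is compact and has connected complement. Applying Fact 1 to remove them one at a time shows that $U$ is connected.

A connected set missing $U$ lies in a single $G_i$, so it is not balanced. Thus every connected balanced set meets $U$. In particular every closed hemisphere does, so $U$ is balanced. A connected set that meets $U$ and misses $F$ lies in every $U_i$. This proves i).

If a path in $B_\rho\setminus F$ joins $x\in S$ to $0$, then $x\in U_i(x)=U_i(0)$ for each $i$. This proves ii). ∎

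### C. Proof of Lemma 2

Every point of an edge is within $h$ of one of its endpoints. So the edges of a connected, balanced subgraph of clear vertices form a $4h$-lifeline. This proves the first claim.

Now suppose $x$ has a $3h$-lifeline. For $c\in\{3h,6h\}$, the sets $D_c(K_i)$ are disjoint and miss $0$, by (1). Let $U^c$ be the set that Lemma 1 gives for them. Part i) of that lemma shows that $x\in U^{3h}$, that $U^{6h}\subset U^{3h}$, and that $U^{6h}$ meets every closed semicircle of $\mathcal C$.

Consider the open subsets of $S_\rho$
$$A^c=\{\varphi>c\},\qquad Z=\{y:\ d_S(y,\mathcal C)<h\ \text{ or }\ \varphi(y)<7h\}.$$
For each of the two values of $c$, they cover $S_\rho$. Any two points of $\mathcal C\cap U^c$ are joined in $A^c$ through $U^c$, and in $Z$ along $\mathcal C$. By Fact 1, $\mathcal C\cap U^c$ lies in a single component $X^c$ of $A^c\cap Z$. It follows that $x\in X^{3h}$ and $X^{6h}\subset X^{3h}$.

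Let $V^c$ consist of the vertices whose closed geodesic caps of radius $h$ meet $X^c$. These finitely many closed caps cover the connected set $X^c$, and caps that intersect have adjacent centers. Hence $V^c$ induces a connected subgraph.

Each $z\in V^c$ satisfies $\varphi(z)>c-h$, and either $d_S(z,\mathcal C)<2h$ or $\varphi(z)<8h$. So the vertices of $V^{3h}$ are active and include $x$, which gives $V^{3h}\subset\Gamma$. The vertices of its subset $V^{6h}$ are clear.

Finally, let $u$ be any vector. The set $\{y\in\mathcal C:u\cdot y\le0\}$ contains a closed semicircle, hence a point $y\in U^{6h}$. This point is a nonnegative combination of two consecutive vertices on $\mathcal C$, both within $h$ of it. Both belong to $V^{6h}$, and at least one satisfies $u\cdot z\le0$. Thus $V^{6h}$ is balanced and the search succeeds. ∎

### D. Proof of Theorem 2

By Lemma 2 and the descent rule, once a search succeeds, every later search succeeds. The trajectory is then safe and monotone, and it reaches $B_\sigma$ after finitely many searches.

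Suppose $x_0$ has a $3h$-lifeline, or the first round of the sweep is completed. Then the sweep ends at a point with a $3h$-lifeline. No push or climb occurs, and the trajectory is successful with retreat at most $\beta$.

*Part ii).* The case $L\le\sigma$ is immediate. Otherwise Lemma 1 ii), applied to the sets $D_{3h}(K_i)$, gives a $3h$-lifeline at $x_0$.

*Part i).* It remains to treat the case where $L>\sigma$ and the sweep ends at $x_0$ without having left $S_L$.

The map $q$ is continuous on the safe set. It satisfies
$$q(0)=0,\qquad |q(y)-y|\le4h,\qquad \varphi(q(y))\ge4h .$$
The last inequality holds because motion along $\nu$ increases the distance to the nearest obstacle at unit rate, while the other sets $K_j$ stay at least $2\sigma-4h$ away. In particular, the push is safe. Let $x_1$ be the position after step 2. Then $\varphi(x_1)>3h$.

A climb preserves $\varphi>3h$ along its whole segment. This is clear if it starts with $\varphi>9h$. Otherwise it runs parallel to the supporting hyperplane at the nearest point of the nearest $K_i$, so the distance to $K_i$ does not decrease. The other sets stay at least $2\sigma-10h\ge10h$ away.

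During a climb $|x|$ increases, and $|x|^2$ grows by at least $h^2$. Every sufficiently large sphere is itself a $3h$-lifeline. So there are finitely many climbs, and the trajectory is successful.

Now let $\gamma$ be any safe path from $x_0$ to $0$, and put $\rho=L+\operatorname{ret}(\gamma)$, so that $\gamma\subset B_\rho$. The segment from $x_1$ to $q(x_0)$, followed by $q\circ\gamma$, joins $x_1$ to $0$ in $B_{\rho+4h}$ with $\varphi>3h$.

Consider a search that starts at $x$ before any search has succeeded. The preceding climbs join $x_1$ to $x$ in $B_{|x|}$ with $\varphi>3h$. If $|x|\ge\rho+4h$, then Lemma 1 ii) gives a $3h$-lifeline at $x$, and the search succeeds. Hence the trajectory stays in $B_{\rho+5h}$.

Before its final monotone portion, the trajectory satisfies $|x|\ge L-4h$. Therefore
$$\operatorname{ret}(x)\le\rho+5h-(L-4h)=\operatorname{ret}(\gamma)+9h .$$
Take the infimum over $\gamma$.

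*Part iii).* The sphere $S_L$ is a $3h$-lifeline at $x_0$, so only the length bound remains. All constants in this part are absolute. The sweep has $O(L/h)$ rounds, each of length $O(L)$. The later radial moves total at most $L$.

Distinct vertices of one search are at Euclidean distance at least $h/\pi$, so the graph has bounded degree. A search therefore costs $O(h)$ per active vertex. There are at most $L/h$ searches. Each has $O(L/h)$ vertices within $2h$ of its great circle, for a total of $O(L^2/h^2)$.

Every other active vertex has $2h<\varphi\le8h$. The balls of radius $h/8$ about these vertices are disjoint, even across searches, since the search radii differ by at least $h$. They lie in $B_{2L}$, so their number is $O(L^3/h^3)$.

Each of these balls also lies in a shell $D_{9h}(Q_i)\setminus Q_i$, where $Q_i=K_i\cap B_{2L}$. By Steiner's formula, the volume of this shell is a nonnegative combination of intrinsic volumes of $Q_i$, and these are monotone under inclusion [12]. So it is at most the volume of $B_{2L+9h}\setminus B_{2L}$, which is $O(L^2h)$. The number of balls is therefore also $O(bL^2/h^2)$. Multiplying the vertex counts by $O(h)$ gives the bound.

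*Part iv).* Put $\lambda=\mu+\beta-3h$. The semicircles have radii $L,\ L-\lambda,\ L-2\lambda,\dots$, so their total length is at most $\pi L^2/(2\lambda)+\pi L$. Radial moves total at most $L$. The sweep ends within radius $\sigma+\mu+\beta$, so the searches cost $O(1)$ as $L\to\infty$. ∎

### E. Proof of Lemma 3

Parametrize the curve by arc length. Write $u=g/|g|$, with $g$ a standard Gaussian vector, and put $f(s)=g\cdot y(s)$. For almost every $s$, the vectors $y(s)$ and $y'(s)$ are orthonormal, so $f(s)$ and $f'(s)$ are independent standard normal variables.

Let $\eta=n^{1/4}\alpha^{1/2}$. Choose a nondecreasing $C^1$ function $\psi$ equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$. Then
$$\mathbf 1\{\min f>\eta\}\ \ge\ \psi(f(0))-\int_0^\theta\psi'(f(s))\max\{-f'(s),0\}\,ds .$$
Indeed, the right side is always at most $1$, and it is at most $0$ if $\psi\circ f$ vanishes somewhere.

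We have
$$\mathbb E\,\psi(f(0))\ge\tfrac12-\eta,\qquad \mathbb E\,\psi'(f(s))\le\tfrac1{\sqrt{2\pi}},\qquad \mathbb E\max\{-f'(s),0\}=\tfrac1{\sqrt{2\pi}} .$$
Hence $\Pr(\min f>\eta)\ge\frac12-\eta-\frac{\theta}{2\pi}$.

Markov's inequality gives $\Pr(|g|>\eta/\alpha)\le\alpha\sqrt n/\eta=\eta$. If $\min f>\eta$ and $|g|\le\eta/\alpha$, then $u\cdot y>\alpha$ along the curve. ∎

### F. Proof of Theorem 3

*Part i).* Let $x$ be the trajectory in the empty environment, and let $t(s)$ be its first time at radius $s$. This time is almost surely finite for $0<s<L$.

Fix $\varepsilon>0$ and put $w=\mu+\beta+\varepsilon$. Choose $s_0>w$ with $s_0-R_s>\max\{a,\ a^2/\varepsilon\}$. For $s_0\le s\le L-\sigma$, define
$$I_s=[t(s),\,t(s-w)],\qquad R=s-R_s,\qquad \alpha_s=\frac{a+R_s}{s-w}.$$
Let $\theta_s$ be the length of the curve $x/|x|$ on $I_s$. Since $|x|\ge s-w$ there, the robot travels at least $(s-w)\theta_s$ during $I_s$.

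For a unit vector $u$, consider the single obstacle $T(u,a,R)$. It satisfies Assumption 1, and $x_0$ is exterior. Suppose that
$$u\cdot x(t)/|x(t)|>\alpha_s\qquad\text{for all }t\in I_s. \tag{2}$$
Before $t(s)$ the plate is out of range, because $|x|>R+R_s$. During $I_s$ it is out of range, because $u\cdot x>a+R_s$. By causality, the trajectory in the presence of the plate equals $x$ up to time $t(s-w)$.

To succeed, that trajectory must later cross the hyperplane $u\cdot y=a$. Every safe point of this hyperplane has norm at least
$$\sqrt{R^2-a^2}+r_a\ \ge\ R-a^2/R+r_a\ >\ s-\mu-\varepsilon\ =\ (s-w)+\beta .$$
So its retreat exceeds $\beta$.

For each fixed $u$, the event (2) therefore has probability at most $p$. Averaging over $u$ and applying Lemma 3 gives
$$\mathbb E\,\theta_s\ge\pi(1-2p)-4\pi n^{1/4}\alpha_s^{1/2}.$$
The intervals $I_s$ for $s=s_0,\ s_0+w,\ s_0+2w,\dots$ have disjoint interiors. Summing over those with $s\le L-\sigma$,
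$$\mathbb E\operatorname{len}(x)\ge\sum_s(s-w)\,\mathbb E\,\theta_s\ge(1-2p)\frac{\pi L^2}{2w}-O(L^{3/2}).$$
The error term does not depend on the strategy. Since $\varepsilon$ is arbitrary, i) follows.

*Part ii).* Part i) with $p=0$ bounds the lower limit. Theorem 2 iii) and iv) bound the upper limit by $\pi/(2(\mu+\beta-3h))$ for every $h$ satisfying (1). Let $h\to0$. ∎

### G. Proof of Theorem 4

Assume $L>2a$. Put $u=x_0/L$, $R=L+\beta+1$ and $T=T(u,a,R)$. For each unit vector $w\perp u$, define the convex obstacle
$$T_w=\{y\in T:\ w\cdot y\le L-2a\}.$$

Let $e=u\cos\vartheta+w\sin\vartheta$ with $0\le\vartheta\le\pi$. Every $y\in T_w$ satisfies $e\cdot y\le L-a$. So the semicircle traced by $Le$ stays at least $a$ from $T_w$. The segment from $-Lu$ to $0$ does too. This proves i) for every $T_w$.

Put $k=\beta+1+2a+R_s$ and $\varrho=\sqrt{2Rk}$, and let
$$N_w=\{z\in B_R:\ w\cdot z\ge R-k\}\subset B_\varrho(Rw).$$
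Since $R-k=L-2a-R_s$, the obstacles $T$ and $T_w$ give identical readings on $B_R\setminus N_w$.

Choose a maximal family of points $Rw$, $w\perp u$, with mutual distances at least $3\varrho$, and let $M$ be its size. The corresponding sets $N_w$ are at least $\varrho$ apart. The balls $B_{3\varrho}(Rw)$ cover $S_R\cap u^\perp$. Projecting onto an $(n-2)$-dimensional subspace of $u^\perp$ and comparing volumes gives
$$M\ge\big(R/(3\varrho)\big)^{n-2}.$$

We may assume that the trajectory is successful with retreat at most $\beta$ for every $T_w$ in the family, since otherwise ii) holds. Each such trajectory stays in $B_{L+\beta}$. It crosses the hyperplane $u\cdot y=a$ at a point of $T\setminus T_w\subset N_w$. Up to its first entry into $N_w$, it coincides with the trajectory for $T$, by causality and continuity.

Hence the trajectory for $T$ enters all $M$ sets. Choose the $w$ whose set is the last to be entered for the first time. The trajectory for $T_w$ then visits all $M$ sets, so its length is at least $(M-1)\varrho$.

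For $L$ large enough that $R\ge6\varrho$, we have $M\ge2$, and
$$(M-1)\varrho\ \ge\ \Big(\frac{Rk}{2}\Big)^{1/2}\Big(\frac{R}{18k}\Big)^{(n-2)/2}\ \ge\ (cL)^{(n-1)/2},$$
where $c=\min\{k/2,\ 1/(18k)\}$. ∎

## References

[1] M. Sawant, I. Polushin and A. Tayebi, "N-dimensional convex obstacle avoidance using hybrid feedback control (extended version)," arXiv:2403.11279, 2024.

[2] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robotics Research*, vol. 38, 2019.

[3] L. Smaili and S. Berkane, "Real-time sensor-based feedback control for obstacle avoidance in unknown environments," arXiv:2403.08614, 2024.

[4] I. Cheniouni, S. Berkane and A. Tayebi, "Safe and quasi-optimal autonomous navigation in environments with convex obstacles," arXiv:2308.13425, 2023.

[5] M. Sawant, S. Berkane, I. Polushin and A. Tayebi, "Hybrid feedback for autonomous navigation in environments with arbitrary convex obstacles," arXiv:2111.09380, 2021.

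[6] E. M. Arkin, R. Connelly and J. S. B. Mitchell, "On monotone paths among obstacles, with applications to planning assemblies," *Proc. ACM Symp. Computational Geometry*, 1989.

[7] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, 1987.

[8] A. Blum, P. Raghavan and B. Schieber, "Navigating in unfamiliar geometric terrain," *SIAM J. Computing*, vol. 26, 1997.

[9] J. Brown Kramer and L. Sabalka, "Multidimensional online robot motion," arXiv:0903.4696, 2009.

[10] N. Bansal, J. Kuszmaul and W. Kuszmaul, "A nearly tight lower bound for the $d$-dimensional cow-path problem," arXiv:2209.08427, 2022.

[11] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
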